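# Monotone Functions of Few Terms under Product Distributions: The Limit Is log n

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty proved that monotone functions of $O(\log n)$ monotone terms are learnable in polynomial time from statistical queries under the uniform distribution. We determine how many terms can be allowed when the distribution is an arbitrary product distribution.

For every $k=\omega(\log n)$ we construct a product distribution under which monotone functions of $k$ monotone terms have superpolynomial statistical query complexity. This holds for a fixed constant error and a known outer function. The threshold is exact: we also give a statistical query algorithm that runs in time $\mathrm{poly}(2^k,n,1/\epsilon)$ under every product distribution.

## 1 Introduction

Is the bound $O(\log n)$ in Bshouty's statistical query algorithm [Bs95, Result 11] a real barrier? That algorithm learns $M(T_1,\dots,T_k)$, for monotone $M$ and monotone terms $T_j$, by repeatedly branching on a relevant variable. Under the uniform distribution each branch falsifies a term with probability $1/2$, so a shallow tree is enough. Under that distribution, and for fixed error, the bound can be passed: the methods of [BT96, S04] allow almost $\log^2 n$ terms.

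The picture changes when the variables may be very biased. If a variable is almost always 1, branching on it makes almost no progress. We show that the barrier is now real, by hiding a secret label on each variable with only $\omega(\log n)$ terms. We then show that $O(\log n)$ terms can still be learned, by a divide and conquer algorithm that merges interchangeable sets of variables.

## 2 Results

Let $\mathcal M_{n,k}$ be the class of functions $M(T_1,\dots,T_k)$ on $n$ variables, where $M$ is monotone and the $T_j$ are monotone terms. Below, $\epsilon_0>0$ and $C$ are absolute constants. We prove the following.

- For $C\log n\le k\le\sqrt n$, a statistical query lower bound of $n^{\Omega(\sqrt{k/\log n})}$ for learning $\mathcal M_{n,k}$ to error $\epsilon_0$ under some product distribution. The learner may know both $M$ and the distribution.

  Superpolynomial bounds under the uniform distribution are known for shallow monotone formulas [FLS11] and for monotone DN­F [FG26]. They necessarily use more terms than our threshold. Our construction combines slice functions with a noise-sensitive function, as in [DLM+09, FLS11], and encodes an index by one rare variable, as in [DV21]. The additional observation is that $O(\log n)$ terms test this encoding exactly.

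- For every $k=\omega(\log n)$, there is no polynomial time PAC algorithm that learns $\mathcal M_{n,k}$ to error $\epsilon_0$ under all product distributions, assuming the local pseudorandom generators of [DV21].

  The hardness result in [DV21] for DNF under product distributions uses $n^{\Omega(1)}$ terms.

- A statistical query algorithm for $\mathcal M_{n,k}$ that runs in time $\mathrm{poly}(2^k,n,1/\epsilon)$ under every product distribution. Neither $M$ nor the distribution needs to be known. The hypothesis is a monotone DNF.

  Even for monotone $O(\log n)$-term DNF, the polynomial time algorithms of [SM94, Bs95, BT96, S04] require probabilities bounded away from 0 and 1. Polynomial regression [BOW10] has no such restriction, but takes superpolynomial time.

So $\mathcal M_{n,k}$ is learnable in polynomial time from statistical queries under all product distributions if and only if $k=O(\log n)$.

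All three results also hold with clauses in place of terms. Bshouty's algorithm allows terms and clauses in the same formula, and our algorithm does not cover that case. The functions $M$ in our lower bounds are not disjunctions, so those bounds make no claim about $k$-term DNF.

## 3 Preliminaries

A *monotone term* is a conjunction of unnegated variables, and a *monotone clause* is a disjunction of them. Either may be empty. Under a *product distribution*, each $x_i$ is independently 1 with some probability $p_i\in[0,1]$.

Replacing $f(x)$ by $\neg f(\neg x)$ exchanges terms and clauses and preserves product distributions. **We give all proofs for clauses.**

A *statistical query* [K93] consists of a boolean function $g$ and a tolerance $\tau$. The answer is any number within $\tau$ of $E[g(x,f(x))]$. An algorithm *learns to error $\epsilon$* if, with probability at least $2/3$, its hypothesis differs from $f$ on a set of probability at most $\epsilon$. Logarithms are to base 2.

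## 4 Techniques and Results

### 4.1 A lower bound for statistical queries

We build the hard functions from blocks and gadgets. The integers $N$ and $w$ are larger than suitable absolute constants.

A *block* has $N$ variables with distinct $b$-bit indices, where $b=\lceil\log N\rceil$. Each variable is 1 with probability $p$. The *count* of a block is its number of ones, capped at 2. Choose $p\in[1/N,2/N]$ so that counts 0 and 2 are equally likely. By the Poisson approximation and continuity such a $p$ exists. Count 1 then has probability above $1/4$, and each other count has probability above $1/8$.

A secret $\omega$ gives each variable a *label* in $\{0,1\}$. A block of count 1 is called *single*. It takes the index and label of its only variable that is 1.

A *gadget* has $w$ blocks and one unbiased variable $u$. Its *total* is the sum of the counts. Let $L=\lfloor w/8\rfloor$. The gadget is *active* if its total is $w$ and at least $L$ blocks are single. Its output is

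- 1 if the total exceeds $w$, and 0 if the total is below $w$;
- the XOR of the labels of the first $L$ single blocks if it is active;
- $u$ in the remaining case.

By the local central limit theorem and the Chernoff bound, a gadget is active with probability $\alpha\ge c_1/\sqrt w$, for an absolute constant $c_1>0$.

Let $a=\lceil4\sqrt w/c_1\rceil$. Let $F$ be the monotone function of $a^2$ bits in Lemma A1, and let $c_0$ be the constant there. Define $f_\omega$ by applying $F$ to $a^2$ gadgets on disjoint variables. Put $\epsilon_0=c_0/4$.

**Lemma 1.** *There is a monotone $M$, independent of $\omega$, such that every $f_\omega$ equals $M$ applied to $a^2(w(2b+2)+1)=O(w^2\log N)$ monotone clauses.*

**Proof.** In each block, for each of the $b$ positions and each bit $\xi$, take the OR of the variables whose index has $\xi$ in that position. Also take the OR of the variables labeled 0 and the OR of those labeled 1. Each variable $u$ is a clause by itself.

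A block has count 0 exactly when all its index clauses are false. It has count 2 exactly when both clauses of some position are true. If it is single, the clauses spell out its index and label.

Suppose the vector of clause values for $(x,\omega)$ is coordinatewise at most that for $(x',\omega')$. Then no count decreases, and a block that is single in both has the same index and label in both. If the total of a gadget increases, its output cannot decrease. If the total is unchanged, then every count is unchanged, and the output can change only through an increase in $u$. Hence $f_\omega(x)\le f_{\omega'}(x')$.

We may therefore set $M(v)=1$ exactly when $v$ is at least the clause vector of some pair with $f_\omega(x)=1$. $\square$

**Lemma 2.** *Let $\omega$ be uniformly random.*

*(a) Every fixed hypothesis has expected error at least $2\epsilon_0$ against $f_\omega$.*

*(b) For every $g$ with values in $[-1,1]$, we have $\mathrm{Var}_\omega\,E_x[g(x)f_\omega(x)]\le p^L$.*

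**Proof.** Take independent $\omega,\omega'$ and one random $x$. An inactive gadget outputs the same bit under both secrets, and this bit is unbiased because the total is symmetric about $w$. An active gadget outputs two independent unbiased bits. So the two inputs to $F$ are uniform and differ independently in each coordinate with probability $\alpha/2\ge1/a$. By Lemma A1, $\Pr[f_\omega(x)\ne f_{\omega'}(x)]\ge c_0$. The triangle inequality gives (a).

For (b), fix $x$ and expand $f_\omega(x)=\sum_J c_J(x)\chi_J(\omega)$ in parities of the labels. Then $\sum_Jc_J(x)^2\le1$. If $J\neq\emptyset$ and $c_J(x)\ne0$, then $J$ is a union of the $L$-sets used by active gadgets. In particular $|J|\ge L$ and all variables of $J$ are 1. By Cauchy–Schwarz, the variance is

$$\sum_{J\ne\emptyset}\big(E_x[g\,c_J]\big)^2\le\sum_{J\ne\emptyset}\Pr_x[c_J\ne0]\;E_x[c_J^2]\le p^L.\qquad\square$$

**Result 1** *There are absolute constants $c,C>0$ such that the following holds for large $n$ and $C\log n\le k\le\sqrt n$. For some product distribution and some fixed monotone $M$, learning the functions $M(T_1,\dots,T_k)$ to error $\epsilon_0$ with $Q\ge1$ statistical queries of tolerance $\tau\le1$ requires*

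$$Q/\tau^2\ge n^{c\sqrt{k/\log n}}.$$

**Proof.** Take $N=\lfloor\sqrt n\rfloor$ and the largest $w$ for which Lemma 1 uses at most $k$ clauses. Then $w=\Theta(\sqrt{k/\log n})$, and at most $kN\le n$ variables are used.

Fix the learner's coins and answer each query with its mean over $x$ and $\omega$. The resulting queries and hypothesis do not depend on $\omega$. Since
$$g(x,f(x))=g(x,0)+f(x)\big(g(x,1)-g(x,0)\big),$$
Lemma 2(b) and Chebyshev's inequality show that all answers are legal except with probability $Qp^L/\tau^2$ over $\omega$. Likewise, by both parts of Lemma 2, the hypothesis has error at most $\epsilon_0$ with probability at most $p^L/\epsilon_0^2$. Hence
$$Qp^L/\tau^2+p^L/\epsilon_0^2\ge2/3.$$
Since $p^L=n^{-\Omega(w)}$, the bound follows. $\square$

### 4.2 A lower bound for PAC learning

We use the following assumption from [DV21].

**Assumption.** For every constant $s>1$ there are a constant $L$ and a predicate $P:\{0,1\}^L\to\{0,1\}$ with the following property. Draw $N^s$ independent random $L$-tuples $S$, each with distinct entries from $[N]$, and draw a uniform $\omega\in\{0,1\}^N$. Given the tuples, no probabilistic polynomial time algorithm distinguishes the bits $P(\omega_S)$ from uniform bits with advantage above $1/3$.

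**Result 2** *Under this assumption, for $k=\omega(\log n)$, no polynomial time PAC algorithm learns $\mathcal M_{n,k}$ to error $\epsilon_0$ under all product distributions.*

**Proof.** Suppose a learner runs in time $n^d$. Take $L$ and $P$ for $s=d+2$, and let $w\ge8L$ be a large constant. Use the construction above with this $L$ and three changes:

- The variable of index $i$ has label $\omega_i$ in every block.
- To be active, a gadget must also have distinct indices in its first $L$ single blocks.
- An active gadget applies $P$ instead of XOR.

The proof of Lemma 1 is unchanged. There are $n=\Theta(N)$ variables and $O(\log n)\le k$ clauses. The probability that a gadget is active is still at least $2/a$.

To generate an example, first draw $x$. In every active gadget, replace the first $L$ single indices by a fresh tuple from the challenge, and use that tuple's bit as the gadget's output. This preserves the distribution of $x$. Outputs of inactive gadgets can be computed directly. Apply $F$ to obtain the label.

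Run the learner and test its hypothesis on $N$ fresh examples. Accept if the observed error is at most $1.5\epsilon_0$. Fewer than $N^s$ tuples are used.

If the bits are $P(\omega_S)$, we accept with probability at least $2/3-o(1)$. If they are uniform, the proof of Lemma 2(a) shows that every hypothesis has error at least $2\epsilon_0$ on fresh examples, so we accept with probability $o(1)$. This contradicts the assumption. $\square$

### 4.3 Statistical query learning under every product distribution

Identify an assignment with its set of ones. We also allow multisets, and write $+$ for their union. The *state* $\sigma(S)\subseteq[k]$ is the set of clauses that $S$ satisfies. For $y\subseteq[k]$, put
$$f_y(S)=M(y\cup\sigma(S)).$$

If $S$ and $S'$ have the same state, adding one to the other changes nothing. Conversely, if adding either to the other barely raises the mean of $f$, monotonicity makes them nearly interchangeable. An individual set is usually too rare to examine with statistical queries. We therefore merge short tuples of variables into large classes, and use those classes to examine longer tuples. Each merge amplifies the earlier errors, and the main task is to control the total amplification.

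Let $\beta$ be a large constant, and put
$$\kappa=k+\lceil\log(n/\epsilon)\rceil+\beta,\qquad \delta_0=2^{-\sqrt\beta\,\kappa}.$$
Until the final running time bound, constants in $O(\cdot)$ are independent of $\beta$. So we can choose $\beta$ last, making every factor $\beta^{O(\kappa)}$ at most $\delta_0^{-1/10}$.

Estimate each $p_i$ to within $\delta_0^4$ and move the estimate into $[\delta_0^4,1-\delta_0^4]$. This changes the distribution by at most $\delta_0^3$ in total variation, which our estimates can absorb. We may thus assume that the $p_i$ are known and lie in this interval.

Let $\lambda_i=-\ln(1-p_i)$. Add an irrelevant variable $0$, simulated by the learner, with $\lambda_0=\kappa$. Let $X$ contain each $i$ an independent Poisson number of times, with mean $\lambda_i$. The support of $X$ is distributed as a random example.

Write $X(W)$ for the number of elements of $X$ in $W$, and $\lambda(W)$ for its mean. The total $\Lambda=\sum_i\lambda_i$ is $2^{O(\kappa)}$. For $W\ni0$, let $\nu_W$ be the distribution on $W$ proportional to $\lambda$.

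A *class* is a distribution $\nu_W^r$ conditioned on an event that the learner can decide in time $2^{O(\kappa)}$. Its *cost* is $r+\log(1/q)$, where $q$ is the probability of the event. A *prefix* $S_0$ is a union of independent samples from classes of total cost $O(\kappa)$. It *represents $y$ with error $\delta$* if
$$E\,|f(S_0+X)-f_y(X)|\le\delta.$$

**Lemma 3.** *Let $0\in W$.*

*(a) Suppose $0\le g\le1$ and $E[g(X)]\le\delta$, where $\delta\ge\delta_0$. Then $E[g(X+S)]\le\beta^m\delta$ for an independent $S\sim\nu_W^m$.*

*(b) Let $S_0$ be a prefix and let $S\sim\nu_W^m$ with $m=O(\kappa)$. Let $\phi$ have $2^{O(\kappa)}$ values and be computable in time $2^{O(\kappa)}$. The learner can tabulate $E[f(S_0+S+X)\mid\phi(S)]$ with mean absolute error $2^{O(\kappa)}\delta_0^2$, in time $\mathrm{poly}(1/\delta_0)$ and with tolerance $\delta_0^3$.*

**Proof.** The Poisson probabilities give, for $i\sim\nu_W$ and any function $G$,
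$$E[G(X,i)]=\frac1{\lambda(W)}\,E\sum_{i\in X,\ i\in W}G(X-i,i).\tag{1}$$
The sum counts multiplicities. Since $\lambda(W)\ge\kappa$, the Chernoff bound gives
$$\Pr[X(W)>\beta\lambda(W)/4]\le2^{-\beta\kappa/5}.\tag{2}$$

By (1), $E[g(X+i)]=E[g(X)X(W)]/\lambda(W)$. Outcomes with $X(W)\le\beta\lambda(W)/2$ contribute at most $\beta\delta/2$. By (1) and (2), the others contribute at most $\Pr[X(W)+1>\beta\lambda(W)/2]\le\delta_0$. This proves (a) for $m=1$, and induction gives the rest.

For (b), first consider $E[g(i_1,\dots,i_r)f(X+i_1+\dots+i_r)]$, where $g$ is boolean, $r=O(\kappa)$, and the $i_t\sim\nu_{W_t}$ are independent. Applying (1) $r$ times turns this into $E[v\cdot g(i_1,\dots,i_r)f(X)]$. Here $i_t$ is a uniformly random element of $X-i_1-\dots-i_{t-1}$ lying in $W_t$, and
$$v=\prod_t\frac{(X-i_1-\dots-i_{t-1})(W_t)}{\lambda(W_t)},$$
with $v=0$ if some choice is impossible.

Replace $v$ by 0 whenever some $X(W_t)$ exceeds $\beta\lambda(W_t)$. By (1) and (2), this loses at most $r2^{-\beta\kappa/5}$, and now $v\le\beta^r$. Given an example, we can sample $X$ conditioned on its support and accept with probability $vgf/\beta^r$. Averaging over $\mathrm{poly}(1/\delta_0)$ fixed choices of the coins turns this into ordinary statistical queries. We obtain the expectation to within $\delta_0^2$.

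Each table entry is a ratio of such an expectation to a probability that can be estimated by sampling. After clipping to $[0,1]$, its error is at most $4\delta_0^2$ divided by that probability. The conditioning in $S_0$ has probability $2^{-O(\kappa)}$, so summing over the entries proves (b). Sampling failures can be made negligible over the whole algorithm, and we ignore them. $\square$

We will reach each likely state through a sequence of cheap steps. Call $(y,y')$ an *$h$-step* if there is $\theta>0$ with $\theta\kappa\le h$ such that a Poisson multiset $R$ with means $\theta\lambda_i$ satisfies
$$y\cup\sigma(R)=y'\qquad\text{and}\qquad\sum_{i\in R}|\sigma(i)\setminus y|\le h\tag{3}$$
with probability at least $2^{-h}$.

**Lemma 4.** *If $\Pr[\sigma(X)=z]\ge2^{-\kappa}$, there is a chain $\emptyset=y_0\subseteq\dots\subseteq y_\ell=z$ in which $(y_{s-1},y_s)$ is an $h_s$-step, for positive integers $h_s$ with $\sum_sh_s=O(\kappa)$.*

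**Proof.** Put $t_s=2^{s-\ell}$, where $\ell=O(\kappa)$ is large enough that $t_1(2\Lambda+\kappa)\le1$. Give each element of $X$ a uniform time in $(0,1]$. Let $R_1,\dots,R_\ell$ contain the elements with times in $(0,t_1],(t_1,t_2],\dots,(t_{\ell-1},1]$. These are independent Poisson multisets. Define
$$Y_s=\sigma(R_1+\dots+R_s),\qquad A_s=\sum_{i\in R_s}|\sigma(i)\setminus Y_{s-1}|.$$
Condition on $\sigma(X)=z$.

We first bound $\sum_sA_s$. Jensen's inequality applied to $e^{|X|}$ shows that $|X|$ has conditional mean at most $2\Lambda+\kappa$. Hence $E[A_1]\le k$. Given $X$, a clause that contains $m\ge1$ of its elements contributes to $\sum_{s\ge2}A_s$ an expected
$$\sum_{s\ge2}m\,t_{s-1}(1-t_{s-1})^{m-1}\le2\int_0^1m(1-t)^{m-1}dt=2.$$
So $E[\sum_sA_s]\le3k$.

Next we bound the entropy of $(Y_s)_s$. Color each element red or blue at random. Let $e_j$ be the first $s$ for which $R_s$ has a red element of clause $j$, or $\ell+1$ if there is none. Define $e'_j$ in the same way for blue. The vectors $e$ and $e'$ determine the chain.

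Before conditioning, $e$ and $e'$ are independent. Conditioning multiplies probabilities by at most $2^\kappa$, so afterwards their mutual information is at most $\kappa$.

Given $X$, for a clause with $m\ge1$ elements and $1\le s\le\ell$,
$$\Pr[e_j\le s]\le mt_s,\qquad \Pr[e_j>s]\le \exp(-mt_s/2).$$
Thus both $e_j$ and $e_j'$ are within mean distance $O(1)$ of $\max(1,\ell-\log m)$. If $m=0$, they are equal. So the integer $e_j-e'_j$ has bounded mean absolute value, and hence bounded entropy. The entropy of $e$ is at most the mutual information plus the entropies of these $k$ differences, which is $\kappa+O(k)$. The same holds for $e'$.

By Markov's inequality, with conditional probability at least $1/2$ the chain lies in a fixed set of $2^{O(\kappa)}$ chains and $\sum_sA_s\le12k$. There are at most $2^{12k+\ell}$ such vectors $(A_s)_s$. So some outcome $(y_s,a_s)_s$ with $y_\ell=z$ and $\sum_s a_s\le12k$ has unconditional probability $2^{-O(\kappa)}$.

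By independence this probability is $\prod_sq_s$, where $q_s$ is the probability that $R_s$ produces $(y_s,a_s)$ from $y_{s-1}$. Take $h_s=\lceil1+a_s+\log(1/q_s)+\theta_s\kappa\rceil$, where $\theta_s$ is the length of the $s$th time interval. $\square$

The next lemma carries out one step. Its losses depend only on $h$.

**Lemma 5.** *Suppose $S_0$ represents $y$ with error $\delta\ge\delta_0$, and $(y,y')$ is an $h$-step with $h=O(\kappa)$. Given $h$ and $\delta$, in time $\mathrm{poly}(1/\delta_0)$ and with probability $2^{-O(h)}$, the learner finds a class of cost $O(h)$ whose sample $S_1$ makes $S_0+S_1$ represent $y'$ with error $\beta^{O(h)}\delta$.*

**Proof.** *Choosing the variables.* Let $I_i=E[f_y(X+i)-f_y(X)]$. Use Lemma 3(b), with all the variables, to obtain estimates $\tilde I_i$ of $E[f(S_0+X+i)-f(S_0+X)]$. By Lemma 3(a), and since $\Lambda=2^{O(\kappa)}$, every $W\ni0$ satisfies
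$$E_{i\sim\nu_W}|\tilde I_i-I_i|\le2\beta\delta.\tag{4}$$
The learner keeps $K=\{0\}\cup\{i:\tilde I_i>4\beta\delta\}$. Write $\nu=\nu_K$.

Let $U=\{i:\sigma(i)\not\subseteq y\}$. Outside $U$ we have $I_i=0$. Applying (4) to $K\setminus U$ and to $K\cup U$ gives
$$\lambda(K\setminus U)\le2\kappa,\qquad E_{i\sim\nu_{K\cup U}}[1_{i\notin K}\,I_i]\le6\beta\delta.\tag{5}$$

The event (3) depends only on the elements of $R$ in $U$, and allows at most $h$ of them. The number of elements in $K\setminus U$ is independent of this event and has mean at most $2h$. So, for some $m\le5h$, a tuple $R\sim\nu_{K\cup U}^m$ satisfies (3) with probability at least $2^{-h-1}$.

Let $R'$ consist of the entries of this tuple that lie in $K$. Restore the other entries one at a time, and bound each increment by summing over all subsets of positions that might already be present. Lemma 3(a) and (5) give
$$E|f_y(X+R)-f_y(X+R')|\le m2^m\beta^m\cdot6\beta\delta.$$
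By Markov's inequality, with probability at least $2^{-h-2}$ the tuple satisfies both (3) and $E_X|f_{y'}(X)-f_y(X+R')|\le\beta^{O(h)}\delta$.

On this event there are $2^{O(h)}$ possibilities for the positions of $R'$, the state $y\cup\sigma(R')$, and the numbers $|\sigma(i)\setminus y|$ for its entries. Fix the likeliest. We obtain $r\le5h$, a set $G\subseteq K^r$ with $\nu^r(G)\ge2^{-O(h)}$, a state $y^*$, and integers $a_t$ with $\sum_ta_t\le h$. Every $S=(i_1,\dots,i_r)\in G$ has $y\cup\sigma(S)=y^*$ and $|\sigma(i_t)\setminus y|=a_t$. Moreover,
$$E|f_{y^*}(X)-f_{y'}(X)|\le\beta^{O(h)}\delta.\tag{6}$$
If $r=0$, the empty tuple is the required class. Assume $r\ge1$.

*Dividing.* Lemma A2 gives a distribution $\pi$ on $G$ and integers $b_t$ with sum $O(h)$. Give position $t$ the weight $u_t=1+a_t+b_t$, and put $H=\sum_tu_t=O(h)$. The learner guesses $r$ and the weights, and is right with probability $2^{-O(h)}$.

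Split $[r]$ into a middle position and two intervals, each having at most half the weight. Continue recursively. This produces a tree of $r$ nonempty intervals. One at depth $d$ has weight at most $H2^{-d}$, so $2^d\le H$.

Put $s_d=H2^{-d/2}\ge\sqrt H$, and note that $\sum_ds_d=O(h)$. An interval $J$ at depth $d$ has three properties:

- Its length is at most $s_d$.
- The marginal of $\pi$ on $J$ is pointwise at most $2^{s_d}\nu^J$.
- As $S$ ranges over $G$, the state $y\cup\sigma(S_J)$ takes at most $2^{3s_d}$ values. Call these values *admissible*.

For the third property, such a state adds at most $u=H2^{-d}$ of the at most $H$ clauses in $y^*\setminus y$. There are at most $(eH/u)^u\le2^{3\sqrt{uH}}$ ways to do so.

*Merging.* Let $D(S,S')=E_X|f_y(S+X)-f_y(S'+X)|$. Working upwards, we construct for each interval $J$ at depth $d$ a labeling
$$\psi_J:K^J\to[N_d]\cup\{\bot\},\qquad N_d=\lceil2^{9s_d}\rceil.$$
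Empty intervals have one label, different from $\bot$. The *spread* of $\psi_J$ is $E[1_{\psi_J(S)\ne\bot}D(S,\tilde S)]$, where $S\sim\nu^J$ and $\tilde S$ is a fresh sample conditioned to have the same label.

We will keep the spread at depth $d$ at most $\gamma_d$. Here $\gamma_d=\delta$ if $2^d>H$, and otherwise
$$\eta_d=24\beta^{2s_d}\gamma_{d+1},\qquad\gamma_d=12N_d^2\eta_d.$$
In particular $\gamma_0=\beta^{O(h)}\delta$.

Fix $J$ and drop the subscript $d$ from $N,s,\eta$. Let $\phi(S)$ consist of the left label, the middle variable and the right label. Set $\phi(S)=\bot$ if either label is $\bot$. Define
$$\rho(S,S')=E_X[\,2f_y(S+S'+X)-f_y(S+X)-f_y(S'+X)\,].$$
Monotonicity gives $\rho\ge D$. Also $\rho(S,S')=0$ whenever $y\cup\sigma(S)=y\cup\sigma(S')$.

Using Lemma 3(b), with $f(S_0+\cdot)$ in place of $f_y$, tabulate the conditional mean of this expression given $\phi(S)$ and $\phi(S')$. Call the result $\tilde\rho(S,S')$. For independent $S,S'\sim\nu^J$,
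$$E\big[1_{\phi(S),\phi(S')\ne\bot}\,|\tilde\rho-\rho|\big]\le\eta.\tag{7}$$
To check this, consider one of the three expectations in $\rho$. Passing to its conditional mean costs no more than resampling at most four subtuples within their labels. Do this one subtuple at a time. The other entries remain independent samples from $\nu$, so by Lemma 3(a) each resampling costs at most $\beta^{2s}\gamma_{d+1}$. Replacing $f_y$ by $f(S_0+\cdot)$ costs at most the same amount, as does the error in the table. The absolute coefficients in $\rho$ sum to 4, which gives the factor 24.

Now draw independent centers $c_1,\dots,c_N\sim\nu^J$. Let $\psi_J(S)$ be the first $j$ with $\phi(S),\phi(c_j)\ne\bot$ and $\tilde\rho(S,c_j)\le N^2\eta$. If there is none, let $\psi_J(S)=\bot$.

If $S$ receives label $j$, then $D(S,c_j)\le N^2\eta+|\tilde\rho-\rho|(S,c_j)$. By (7) and the triangle inequality for $D$, the expected spread is at most $2(N^2\eta+N\eta)\le4N^2\eta$.

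Call $S$ *lost at $J$* if its state $y\cup\sigma(S)$ is admissible, $\phi(S)\ne\bot$ and $\psi_J(S)=\bot$. Suppose the tuples with a given state and with $\phi\ne\bot$ have mass $q$. The probability that $S$ is among them and no center is among them is $q(1-q)^N\le1/N$. If a lost $S$ does have such a center $c_j$, then $|\tilde\rho-\rho|(S,c_j)>N^2\eta$. By (7), this has probability at most $1/N^2$ for each $j$. So the expected lost mass is at most $(2^{3s}+1)/N$.

By Markov's inequality, with probability at least $1/3$ the spread is at most $\gamma_d$ and the lost mass is at most $3(2^{3s}+1)/N\le2^{-3s}$. With probability at least $3^{-r}$, this holds at every interval.

Under $\pi$, the probability of being lost at a given interval is then at most $2^{-2s}\le2^{-2\sqrt H}\le1/(2r)$. A tuple in $G$ with root label $\bot$ must be lost somewhere. So at least half the mass of $\pi$ receives a root label in $[N_0]$. For some label $j$,
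$$q:=\nu^r\big(G\cap\psi_{[r]}^{-1}(j)\big)\ge2^{-H-1}/N_0=2^{-O(h)}.$$

The learner guesses $j$ and outputs $\nu^r$ conditioned on that label. Every tuple in $G$ has state $y^*$, so the bound on the spread gives
$$E|f_y(S_1+X)-f_{y^*}(X)|\le\gamma_0/q.$$
Lemma 3(a) gives
$$E|f(S_0+S_1+X)-f_y(S_1+X)|\le\beta^r\delta/q.$$
Together with (6), these inequalities prove the lemma. $\square$

**Result 3** *Under every product distribution, $\mathcal M_{n,k}$ is learnable to error $\epsilon$ by a randomized statistical query algorithm whose time and inverse tolerance are $\mathrm{poly}(2^k,n,1/\epsilon)$. The hypothesis is a monotone DNF.*

**Proof.** In the clause version we must output a monotone CNF. Call a state $z$ *heavy* if $M(z)=0$ and $\Pr[\sigma(X)=z]\ge2^{-\kappa}$. The other states with $M(z)=0$ have total probability at most $2^{k-\kappa}\le\epsilon/4$.

A *trial* guesses the numbers $h_s$ of Lemma 4, for which there are $2^{O(\kappa)}$ choices. It starts with the empty prefix and error $\delta_0$, and applies Lemma 5 once for each $h_s$. Trials that exceed the time bound are abandoned. For a fixed heavy $z$, with probability $2^{-O(\kappa)}$ the final prefix represents $z$ with error
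$$\delta=\beta^{O(\kappa)}\delta_0\le\delta_0^{9/10}.$$
The trial computes the estimates $\tilde I_i$ for this prefix and outputs $K=\{i\in[n]:\tilde I_i>\sqrt\delta\}$.

Suppose the trial succeeded for $z$, and put $I_i=E[f_z(X+i)-f_z(X)]$. The support of $X+i$ is distributed as that of $X$ conditioned to contain $i$. Hence $p_i|\tilde I_i-I_i|\le3\delta$.

If $i\in K$ and $\sigma(i)\subseteq z$, then $I_i=0$ and so $p_i\le3\sqrt\delta$. Therefore
$$\Pr[\sigma(X)=z,\ X\cap K\ne\emptyset]\le3n\sqrt\delta.\tag{8}$$

If $i\notin K$, then $p_iI_i\le4\sqrt\delta$. Obtain $X'$ from $X$ by resampling all variables outside $K$. Resampling them one at a time shows that
$$\Pr[f_z(X)\ne f_z(X')]\le\sum_{i\notin K}2p_iI_i\le8n\sqrt\delta.$$
Suppose $X\cap K=\emptyset$ and $f(X)=1$. Then $f_z(X)=1$. With probability at least $2^{-\kappa}$ the resampled variables satisfy only clauses in $z$, and then $f_z(X')=0$. Hence
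$$\Pr[f(X)=1,\ X\cap K=\emptyset]\le2^\kappa\cdot8n\sqrt\delta.\tag{9}$$

Run $t=2^{O(\kappa)}$ trials, so that with probability $0.9$ every heavy state has a successful one. For each output $K$, estimate the left side of (9) with tolerance $\epsilon/(8t)$. Keep $K$ if the answer is at most $\epsilon/(4t)$. By the choice of $\beta$, every successful trial is kept. Output
$$\bigwedge_{K\text{ kept}}\ \bigvee_{i\in K}x_i.$$

This hypothesis wrongly outputs 0 with probability at most $3\epsilon/8$. By (8), it wrongly outputs 1 with probability at most $\epsilon/4+2^k\cdot3n\delta_0^{9/20}\le\epsilon/2$. Returning to the original distribution adds at most $\delta_0^3\le\epsilon/8$. The running time is $\mathrm{poly}(1/\delta_0)=\mathrm{poly}(2^k,n,1/\epsilon)$. $\square$

## Appendix

The first lemma is the noise sensitivity of Talagrand's random DNF [T96, MO03]. We prove the form we need.

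**Lemma A1.** *There is $c_0>0$ such that for every large integer $a$, some monotone $F:\{0,1\}^{a^2}\to\{0,1\}$ has the following property. If $v$ is uniform and $v'$ flips each bit of $v$ independently with probability $\gamma\in[1/a,1/2]$, then $\Pr[F(v)\ne F(v')]\ge c_0$.*

**Proof.** Noise sensitivity is nondecreasing on $[0,1/2]$, so take $\gamma=1/a$. By Chebyshev's inequality, with probability at least $1/3$ both Hamming weights are within $a$ of $a^2/2$ and at least $a/4$ coordinates change from 1 to 0. Fix such a pair.

Form a term from $a$ independent uniform coordinates. It is true at $v'$ with probability at most $e^22^{-a}$. It is true at $v$ and false at $v'$ with probability at least
$$\left(\tfrac12-\tfrac1a\right)^a\left(1-\left(1-\tfrac1{4a}\right)^a\right)\ge2^{-a}/100.$$
The OR of $2^a$ independent such terms therefore separates the pair with probability at least $e^{-8}(1-e^{-1/100})$. Averaging gives a suitable $F$. $\square$

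**Lemma A2.** *Let $\nu$ be a distribution on a finite set and let $\nu^r(G)=q>0$. There are a distribution $\pi$ on $G$ and integers $b_t\ge0$ with $\sum_tb_t\le4r+2\log(1/q)$ such that, under $\pi$, the law of coordinate $t$ given any earlier coordinates is pointwise at most $2^{b_t+1}\nu$.*

**Proof.** Put $G_r=G$ and work backwards. Given $G_t$, let $\varphi(S)=\nu\{i:(S,i)\in G_t\}$. For some integer $b_t\ge0$, the set
$$G_{t-1}=\{S:2^{-b_t-1}<\varphi(S)\le2^{-b_t}\}$$
has measure at least $2^{b_t/2}\nu^t(G_t)/4$. Otherwise $\sum_{b\ge0}2^{-b/2}<4$ would give $E[\varphi]<\nu^t(G_t)$, although the two are equal.

Since $G_0$ has measure 1, we get $1\ge q\,4^{-r}2^{\sum_tb_t/2}$, which is the required bound. To sample from $\pi$, draw each coordinate $t$ from $\nu$ conditioned on the tuple so far lying in $G_t$. $\square$
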